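# The Price of Strong Regret in CMDPs with Adversarial Constraints and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in *constrained Markov decision processes* (CMDPs) with stochastic rewards, *adversarial* constraints and *bandit feedback*. In this setting, Stradi et al. (2024b) obtain sublinear regret and violation against the best policy that is feasible at every episode, at rates that deteriorate with the Slater parameter $\rho$. Their regret allows episodes above the baseline to offset episodes below it. We determine what is achievable for the *strong* regret, which forbids this. The optimal joint rate for strong regret and violation is
$$\widetilde\Theta\big(\min\{\sqrt{T/\rho},\ T^{3/5}\}\big).$$
Thus, the Slater parameter cannot be removed, although it can be when the constraints are stochastic. More precisely, strong regret $R$ forces violation of order $\min\{T^{3/4}R^{-1/4},\,T/(\rho R)\}$ until $R$ reaches $\sqrt T/\rho$, where the violation can be made nonpositive. The lower bound needs only three actions, one constraint and known rewards, and it disappears under full feedback. We match the entire trade-off in CMDPs with unknown transitions and unknown $\rho$. A *best-of-both-worlds* version of our algorithm also attains $\widetilde{\mathcal O}(\sqrt T)$ strong regret and strong violation when the constraints are stochastic.

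## 1 Introduction

An agent that learns by interacting with its environment often has to respect requirements on safety or spending while it collects rewards. *Constrained Markov decision processes* (CMDPs) (Altman, 1999) model such tasks. In online episodic CMDPs, the learner is evaluated over $T$ episodes by its *regret* against a feasible baseline and by its cumulative constraint *violation*.

When the constraints are adversarial, no learner can compete with the best policy that is feasible on average (Mannor et al., 2009). Stradi et al. (2024a) gave a *best-of-both-worlds* algorithm that earns a fraction of that policy's reward under full feedback. Stradi et al. (2024b) obtained the same guarantees under *bandit feedback*. They also proved sublinear regret against the best policy that is feasible *at every episode*. Their regret and violation are $\widetilde{\mathcal O}(\sqrt T/\rho^2)$, where $\rho$ is the Slater parameter, and $\widetilde{\mathcal O}(T^{3/4})$ when $\rho$ is very small.

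This regret is a signed sum. A learner may earn more than the baseline by playing infeasible policies, and then spend the surplus on a long stretch of poor episodes. The *strong* regret counts only the episodes in which the learner's policy is worse than the baseline. It is the natural strengthening when rewards are stochastic. If the constraints are stochastic too, it comes for free: $\widetilde{\mathcal O}(\sqrt T)$ is attainable without Slater's condition (Efroni et al., 2020). We ask how far the guarantees of Stradi et al. (2024b) for adversarial constraints can be strengthened in the same way.

### 1.1 Original Contributions

Our main result is a lower bound (Theorem 1). In a single-state problem, strong regret at most $R$ forces violation
$$\Omega\left(\min\left\{\frac{\sqrt{|A|}\,T^{3/4}}{R^{1/4}},\ \frac{|A|\,T}{\rho R}\right\}\right)\qquad\text{for }\ \sqrt{|A|T}\lesssim R\lesssim\min\Big\{T,\frac{\sqrt{|A|T}}{\rho}\Big\}.$$
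This holds even though the violation is signed and is measured only at the end. Without a lower bound on $\rho$, strong regret $\sqrt T$ costs violation $T^{5/8}$, and the two quantities cannot both be $o(T^{3/5})$. On the same instances, full feedback allows both to be $\widetilde{\mathcal O}(\sqrt T)$ for every $\rho$ (Proposition 3). Hence the agreement between the two feedback models found by Stradi et al. (2024b) does not extend to strong regret.

We then give a matching algorithm for CMDPs with unknown rewards and transitions and any number of constraints (Theorem 5). It performs a depth-first search over reward levels and does not know $\rho$. Up to logarithms, its dependence on $T$, $R$ and $\rho$ is optimal, and so is its dependence on $|A|$ in single-state problems. A parameter-free version attains $\widetilde{\mathcal O}(\min\{\sqrt{T/\rho},T^{3/5}\})$ for both metrics (Corollary 6).

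Finally, we make the algorithm best-of-both-worlds (Theorem 7). With stochastic constraints, it attains $\widetilde{\mathcal O}(\sqrt T)$ regret and violation with no cancellations in either and no Slater's condition.

Our algorithms solve convex programs over occupancy measures, so they are not policy optimization methods. We do not optimize the dependence on the number of states or on the horizon.

### 1.2 Related Works

Strong regret has been studied with stochastic constraints by Efroni et al. (2020), Müller et al. (2024) and Stradi et al. (2025c). The best-of-both-worlds algorithms of Bernasconi et al. (2024) and Stradi et al. (2025a) remove cancellations from the *violation* in the stochastic regime. They allow adversarial rewards, but under adversarial constraints they guarantee only signed regret against a fraction of the optimum. Stradi et al. (2026) give bounds that degrade with the non-stationarity of the constraints.

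For *signed* regret against the per-episode feasible baseline, $\widetilde{\mathcal O}(\sqrt T)$ rates without Slater's condition are known under full feedback (Sinha and Vaze, 2024; Yu et al., 2026) and under noisy first-order feedback (Aggarwal, 2026). The closest lower bounds that we know are also due to Aggarwal (2026). With noisy constraint values, signed violation of order $\sqrt{T\log T}$ is necessary for $\sqrt T$ regret, and regret and cancellation-free violation cannot both be polynomially sublinear. We remove cancellations from the other metric, and find a polynomial price that still leaves the problem learnable.

We borrow several tools. Hiding one good action in each of many phases is standard in non-stationary bandits (Besbes et al., 2014). Search with asymmetric costs appears in pricing (Kleinberg and Leighton, 2003; Paes Leme et al., 2021). Our subroutine is mirror descent with implicit exploration (Neu, 2015; Jin et al., 2020) on moving optimistic sets, as in Stradi et al. (2025b), with the roles of rewards and constraints exchanged. Replaying past policies appears in Chen et al. (2019) and Agarwal et al. (2020), and switching algorithms after a failed test appears in Bubeck and Slivkins (2012).

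## 2 Problem Setting

We use the model of Stradi et al. (2024b), with stochastic rewards.

### 2.1 Online Constrained Markov Decision Processes

The finite state space $X$ has layers $X_0,\dots,X_H$, of which the first and last are singletons. The finite action set is $A$. The unknown transition function $P$ moves from each layer to the next. The case $H=1$ is the single-state problem.

Episode $t\in[T]$ has a reward vector $r_t\in[0,1]^{X\times A}$ and a constraint matrix $G_t$ with columns $g_{t,1},\dots,g_{t,m}\in[-1,1]^{X\times A}$. Each $r_t$ is a fresh draw from a fixed distribution with mean $\bar r$. The constraints are *stochastic* if each $G_t$ is a fresh draw from a fixed distribution with mean $\bar G$. They are *adversarial* if $G_t$ is an arbitrary function of the previous episodes.

Without seeing $r_t$ or $G_t$, the learner picks a Markov policy $\pi_t$, possibly at random. It observes its trajectory, and the rewards and costs along it. We write $\mathbb I_t(x,a)$ for the indicator that $(x,a)$ is visited.

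**Occupancy Measures.** Let $q^{P,\pi}(x,a,x')$ be the probability that $\pi$ traverses $(x,a,x')$ under $P$. Its marginals are $q^{P,\pi}(x,a)$ and $q^{P,\pi}(x)$. Inner products and $\ell_1$ norms are taken over pairs $(x,a)$ with $x\notin X_H$, so every occupancy measure has mass $H$. We let $\Delta(M)=\{q^{P,\pi}\}_\pi$ and $q_t=q^{P,\pi_t}$. The policy induced by $q$ is $\pi^q(a|x)=q(x,a)/q(x)$, taken uniform if $q(x)=0$.

### 2.2 Offline Baseline and Feasibility

An occupancy measure $q\in\Delta(M)$ is *feasible* if $\bar G^\top q\le0$ in the stochastic setting, and if $G_t^\top q\le0$ for all $t$ in the adversarial setting. We assume that one exists. We let $q^*$ maximize $\bar r^\top q$ among them, and set $\mathrm{OPT}=\bar r^\top q^*$. In the adversarial setting, this is the baseline $\mathrm{OPT}^{\mathcal W}$ of Stradi et al. (2024b), and the Slater parameter is
$$\rho:=\max_{q\in\Delta(M)}\min_{t\in[T]}\min_{i\in[m]}-g_{t,i}^\top q\ \in[0,H].$$
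We denote a maximizer by $q^\circ$. We allow $\rho=0$, with $1/0=\infty$.

For every $q\in\Delta(M)$, the mixture $(\rho q+Hq^\circ)/(\rho+H)$ is feasible. Hence our upper bounds also hold against a $\rho/(\rho+H)$ fraction of the unconstrained optimum.

### 2.3 Online Learning Problem

**Definition 1.** The *strong regret* and the *cumulative violation* are
$$R_T^+:=\sum_{t=1}^T\big[\mathrm{OPT}-\bar r^\top q_t\big]^+,\qquad V_T:=\max_{i\in[m]}\sum_{t=1}^Tg_{t,i}^\top q_t .$$
With stochastic constraints, the *strong violation* is $V_T^+:=\max_i\sum_t[\bar g_i^\top q_t]^+$.

We also use the *observed* violation $\widehat V_\tau:=\max_i\sum_{t\le\tau}g_{t,i}^\top\mathbb I_t$.

## 3 A Lower Bound with Bandit Feedback

Let $\mathfrak C(K,\rho)$ be the following class of instances with $H=m=1$. There is one *safe* action with reward $0$, and there are $2K$ *risky* actions with reward $1$. The constraint sequence is fixed in advance and has Slater parameter at least $\rho$. The learner knows the rewards, $\rho$ and $T$.

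**Theorem 1.** *There is an absolute constant $c\in(0,1)$ such that the following holds. Let $\rho\in[0,1/4]$ and $\sqrt{KT}\le R\le c\min\{T,\sqrt{KT}/\rho\}$. If an algorithm has $\mathbb E[R_T^+]\le R$ on every instance in $\mathfrak C(K,\rho)$, then on some instance in the class*
$$\mathbb E[V_T]\ \ge\ c\,\min\left\{\frac{\sqrt K\,T^{3/4}}{R^{1/4}},\ \frac{KT}{\rho R}\right\}.$$

The construction is a staircase with $n$ phases. In each phase, the mean cost of the risky actions rises by about $\sqrt{Kn/T}$, which lowers the best feasible reward by some $\epsilon$. The learner cannot exclude that one pair of risky actions was spared. If $\epsilon T/n\gg R$, it must therefore remain near the old reward level with constant probability, and it pays violation $\sqrt{KT/n}$. It cannot repay this by playing below the new level, since the staircase might stop there. The total violation is thus of order $\sqrt{KTn}$.

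Two conditions limit $n$. The steps must fit in the reward range, which gives $n\lesssim\sqrt{T/R}$. A margin of $\rho$ requires the cost to rise by at least about $\rho\epsilon$ per phase, which gives $n\lesssim KT/(\rho R)^2$.

**Corollary 2.** *Let $\rho\le\min\{c^3,1/4\}$ and $K\le c^3T$. Every algorithm has an instance in $\mathfrak C(K,\rho)$ on which*
$$\max\{\mathbb E[R_T^+],\mathbb E[V_T]\}\ge c\min\big\{\sqrt{KT/\rho},\ K^{2/5}T^{3/5}\big\}.$$

Taking $\delta=1/T$ shows that these results also restrict high-probability bounds with polylogarithmic dependence on $1/\delta$. The next result shows that bandit feedback is the cause.

**Proposition 3.** *Let $H=1$, let $\bar r$ be known, and suppose that the adversarial matrix $G_t$ is revealed after episode $t$. There is an algorithm that, for every $\rho\ge0$, attains $R_T^+\le\sqrt{|A|T}$ and $V_T\le1+3\sqrt{|A|T}+3|A|\ln T$.*

## 4 A Level-Search Approach

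In this section, we describe an algorithm that matches Theorem 1. The learner can never certify that a reward level is feasible, because the constraints may tighten later. It can, however, certify that a level is *infeasible*, and such a certificate remains valid forever.

Given $\delta\in(0,1)$ and a sufficiently large absolute constant $\kappa$, we set
$$d=|X||A|,\qquad L=\Big\lceil\ln\frac{100\,m|X|^2|A|T^2}{\delta}\Big\rceil,\qquad C=\kappa|X|^2\sqrt{H|A|L},\qquad C'=C\sqrt{dL}.$$

### 4.1 Meta-Algorithm

The algorithm takes a budget $B\in[T]$ and explores the dyadic subintervals of $[0,H]$ from the top down. Node $(j,u)$ stands for the interval $[u,u+\gamma_j]$, where $\gamma_j=H2^{-j}$. It is tested for at most $\ell_j=2^jB$ episodes.

> **Algorithm 1: `Level-Search`$(B)$**
>
> Call `Visit`$(0,0)$, and interrupt it when the episodes run out.
>
> `Visit`$(j,u)$:
> 1. If `Test`$(u,\ell_j,2^{-j})$ fails, return.
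> 2. Call `Visit`$(j+1,\,u+\gamma_{j+1})$.
> 3. Call `Visit`$(j+1,\,u)$.

With high probability the root call never returns. If it does, the learner plays arbitrarily.

### 4.2 Testing a Level

For an interval of episodes $I$, let $N_I(x,a)$ count the visits to $(x,a)$. Let $\widehat r_I$, $\widehat g_{I,i}$ and $\widehat P_I$ be the empirical means over those visits, with arbitrary admissible values when there are none. Define
$$b_I(x,a)=12\sqrt{\frac{L}{N_I(x,a)+L}},\qquad \mathcal P_I=\Big\{P':\|P'(\cdot|x,a)-\widehat P_I(\cdot|x,a)\|_1\le\sqrt{|X|}\,b_I(x,a)\ \ \forall x,a\Big\},$$
where $P'$ ranges over layered transition functions. The set $\Delta(\mathcal P_I)=\{q^{P',\pi}:P'\in\mathcal P_I,\ \pi\}$ is a polytope (Rosenberg and Mansour, 2019). A subscript $t$ stands for $I=[t-1]$. We let $\overline q_t(x,a)=\max_{P'\in\mathcal P_t}q^{P',\pi_t}(x,a)$, and $D(q\|y)=\sum_{x,a,x'}(q\ln\frac qy-q+y)$.

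Algorithm 2 mixes two learners, both of which minimize costs. The first is confined to policies whose optimistic reward is at least $u$. The second is unrestricted and has weight $\varepsilon$. Products and ratios of vectors are entrywise.

> **Algorithm 2: `Test`$(u,\ell,\varepsilon)$**
>
> Set $(\omega_1,\omega_2)=(1-\varepsilon,\varepsilon)$, $(u_1,u_2)=(u,0)$, $\eta=\sqrt{HL/(d\ell)}$ and $\zeta=\sqrt{L/\ell}/H$. For $k=1,2$, set $S^k=0\in\mathbb R^m$, and set $y^k=1/(|X_h||A||X_{h+1}|)$ on the triples of layer $h$.
>
> For each of the next $\ell$ episodes $t$, and for $k=1,2$:
> 1. Let $\mathcal K_t^k=\{q\in\Delta(\mathcal P_t):(\widehat r_t+b_t)^\top q\ge u_k\}$. If $\mathcal K_t^1=\emptyset$, **fail**.
> 2. Pick $z_t^k\in\arg\min_{q\in\mathcal K_t^k}D(q\|y^k)$, and let $\lambda_t^k$ be the distribution on $[m]$ proportional to $\exp(\zeta S^k)$.
> 3. Let $\widehat q_t=\omega_1z_t^1+\omega_2z_t^2$, and play $\pi_t=\pi^{\widehat q_t}$.
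> 4. Let $c_t^k=(1+G_t\lambda_t^k)/2$ and $\widehat c_t^{\,k}=c_t^k\,\mathbb I_t/(\overline q_t+\eta)$. Set $y^k(x,a,x')\gets z_t^k(x,a,x')e^{-\eta\widehat c_t^{\,k}(x,a)}$.
> 5. Let $\sigma_t^k(x,a)=\omega_kz_t^k(x,a)/\widehat q_t(x,a)$, or $\omega_k$ if the denominator is zero. Add $v_t^k=G_t^\top(\sigma_t^k\,\mathbb I_t)$ to $S^k$.
> 6. If $\max_iS_i^1>C\sqrt\ell$, **fail**.
>
> If no failure occurred, **pass**.

Line 5 splits the observed cost between the two learners, since $v_t^1+v_t^2=G_t^\top\mathbb I_t$. Only the first share decides the test. The second share accumulates negative violation at a rate proportional to $\rho$, without any estimate of $\rho$.

### 4.3 The Certificate Property

**Lemma 4.** *Suppose that the constraints are adversarial. With probability at least $1-\delta$, there are numbers $\mathrm{err}_t\ge0$ with $\sum_{t\le T}\mathrm{err}_t\le C\sqrt T$ such that every call `Test`$(u,\ell,\varepsilon)$ satisfies the following.*

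1. *If it fails, then $\mathrm{OPT}<u$.*
2. *For every prefix $J$ of its episodes, $\max_i\sum_{t\in J}g_{t,i}^\top\mathbb I_t\le3C\sqrt\ell-\rho\varepsilon|J|$.*
3. *In each of its episodes, $\bar r^\top q_t\ge u-\varepsilon H-\mathrm{err}_t$.*

### 4.4 A Replay Stage

To exploit stochastic constraints, we first run an optimistic algorithm and switch to `Level-Search` if its violation becomes large. The usual optimistic algorithm is unsuitable. It averages the costs of different pairs over different episodes, so an adversary can make it discard a randomized policy that is always feasible.

Algorithm 3 avoids this by estimating only from windows in which its sampling distribution is constant. It creates these windows by replaying its past policies.

> **Algorithm 3: `Replay`**
>
> Start with an empty list $\mathcal D$. For epochs $n=1,2,\dots$:
> 1. *Replay.* For $|\mathcal D|$ episodes, play a fresh uniform draw from $\mathcal D$. Call this interval $I_n$.
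> 2. *Plan.* Maximize $(\widehat r_{I_n}+b_{I_n})^\top q$ over $q\in\Delta(\mathcal P_{I_n})$, subject to $(\widehat g_{I_n,i}-b_{I_n})^\top q\le0$ for all $i$. Let $\pi^{(n)}$ be the induced policy, or any policy if the program is infeasible.
> 3. *Probe.* Play $\pi^{(n)}$, appending a copy to $\mathcal D$ at each episode, until some pair $(x,a)$ has been visited $N_{I_n}(x,a)+2L$ times in this probe.
>
> As soon as $\widehat V_t>C'\sqrt T$, stop and run `Level-Search` from scratch.

## 5 Theoretical Analysis

### 5.1 Adversarial Setting

**Theorem 5.** *Suppose that the constraints are adversarial, and let $B\in[T]$. With probability at least $1-\delta$, Algorithm 1 attains*
$$R_T^+\le3HB(\log_2T+2)+C\sqrt T$$
*and, for all $\tau\le T$,*
$$\max\{V_\tau,\widehat V_\tau\}\le4C\sqrt T+\min\left\{\frac{45\,C\,T^{3/4}}{B^{1/4}},\ \frac{280\,C^2\,T}{\rho B}\right\}.$$
*On the same event, $V_T\le0$ whenever $\rho B\ge13C\sqrt T$.*

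Intuitively, the search reaches a node only after refuting every higher level. Thus, at most two nodes per depth cause regret. Each passed test earns a credit of $\rho B$, so only long tests contribute to the violation, and there are few long tests.

For $H=1$ we have $C=\widetilde{\mathcal O}(\sqrt{|A|})$. Choosing $B$ of order $R$ then matches Theorem 1 up to logarithmic factors throughout its range. The last claim shows that this range ends at the right place.

To balance the two metrics without knowing $\rho$, start with $B=1$. Whenever the observed violation of the current run exceeds $HB$, restart from scratch with $B\gets\min\{2B,T\}$.

**Corollary 6.** *Suppose that the constraints are adversarial. With probability at least $1-\delta(\log_2T+2)$, the doubling version of Algorithm 1 attains*
$$\max\{R_T^+,V_T\}\le\widetilde{\mathcal O}\Big(\min\Big\{C\sqrt{HT/\rho},\ H^{1/5}C^{4/5}T^{3/5}\Big\}\Big).$$

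### 5.2 Stochastic Setting

The price of Theorem 1 has to be paid only when the constraints are actually adversarial.

**Theorem 7.** *Run Algorithm 3 with either version of `Level-Search`.*

- *If the constraints are stochastic, then $\max\{R_T^+,V_T^+,V_T\}\le C'\sqrt T$ with probability at least $1-\delta$.*
- *If they are adversarial, the displayed bounds on $R_T^+$ and $V_T$ in Theorem 5 or Corollary 6 hold with an additional term $2C'\sqrt T$ and an additional failure probability $\delta$.*

# Appendix

The proofs are arranged in six sections.

- Section A proves the results of Section 3.
- Section B fixes conventions and proves the estimation bounds.
- Section C analyzes `Test`.
- Section D analyzes `Level-Search`.
- Section E analyzes `Replay`.
- Section F states the results (F1)–(F7) that we take from existing works.

## A Omitted Proofs for the Lower Bound

### A.1 Proof of Theorem 1

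**Parameters.** Set
$$n=\left\lfloor\min\left\{\sqrt{\frac{T}{288R}},\ \frac{KT}{(11520\,\rho R)^2}\right\}\right\rfloor,\qquad\alpha=\frac1{40}\sqrt{\frac{Kn}{T}},\qquad s=\max\{\rho,n\alpha\}.$$
For $c\le1/11520$ we have $n\ge1$. Since $R\ge\sqrt{KT}$, we have $n^3\le n^4\le T/K$. Hence $n\alpha\le1/40$ and $s\le1/4$. The two terms in the definition of $n$ bound $n\alpha$ and $\rho$, respectively, and give
$$s\le\frac{T\alpha}{288\,nR}.\tag{1}$$

Split $[T]$ into consecutive phases $\mathcal T_1,\dots,\mathcal T_n$ with $T/(2n)\le|\mathcal T_j|\le2T/n$. For $0\le j\le n$, let
$$\mu_j=s+j\alpha\in[s,2s],\qquad\theta_j=\frac{s}{s+\mu_j}.$$
For $j\ge1$, let $\epsilon_j=\theta_{j-1}-\theta_j$. By (1),
$$\epsilon_j=\frac{s\alpha}{(s+\mu_{j-1})(s+\mu_j)}\ge\frac{\alpha}{9s},\qquad|\mathcal T_j|\,\epsilon_j\ge16R.\tag{2}$$

**Instances.** Let $\psi(z)=\sqrt{12}\,[\frac12-|z|]^+$. Then $\psi^2$ is a symmetric density on $[-\frac12,\frac12]$, and $\|\psi'\|_2^2=12$. Draw $\xi_1,\dots,\xi_T$ independently from this density before the interaction starts.

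The safe action always costs $-s$. The risky actions form pairs $(k,+),(k,-)$ for $k\in[K]$. We say that pair $k$ has mean $\mu$ at episode $t$ if $g_t(k,\pm)=\mu\pm\xi_t$. We use the following random instances.

- In $\mathcal I$, every pair has mean $\mu_j$ in phase $j$.
- For $0\le j\le n$ and $k\in[K]$, the instance $\mathcal I_{j,k}$ is the same, except that pair $k$ has mean $\mu_j$ in all phases after $j$.

Every realization has costs in $[-1,1]$ and Slater parameter at least $s\ge\rho$. It therefore belongs to $\mathfrak C(K,\rho)$, and $\mathbb E[R_T^+]\le R$ holds under each of these random instances.

In $\mathcal I_{j,k}$, consider the policy that plays each action of pair $k$ with probability $\theta_j/2$, and the safe action otherwise. The noise cancels, so its cost at every episode is at most $\theta_j\mu_j-(1-\theta_j)s=0$. Thus
$$\mathrm{OPT}\ge\theta_j\quad\text{on every realization of }\mathcal I_{j,k}.\tag{3}$$

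Let $p_t=\bar r^\top q_t$ be the probability that $\pi_t$ gives to risky actions. Fix a phase $j$. Probabilities and expectations without subscripts refer to $\mathcal I$.

**The learner cannot go far below the new level.** The instances $\mathcal I$ and $\mathcal I_{j,1}$ coincide through phase $j$. By (3),
$$\mathbb E\sum_{t\in\mathcal T_j}[\theta_j-p_t]^+\le R.\tag{4}$$

**The learner often remains near the old level.** Let $N_k$ be the number of plays of pair $k$ in phase $j$. Choose $k$ with $\mathbb E N_k\le|\mathcal T_j|/K$, and let $N=\lfloor4|\mathcal T_j|/K\rfloor$. Define
$$F=\Big\{\sum_{t\in\mathcal T_j}[\theta_{j-1}-p_t]^+>4R\Big\}.$$
Markov's inequality and (3) give $\mathbb P(N_k>N)\le\frac14$ and $\mathbb P_{j-1,k}(F)\le\frac14$.

By symmetry of the noise, playing either action of a pair with mean $\mu$ reveals a fresh sample from the density $\psi^2(\cdot-\mu)$. We may therefore generate the learner's observations from independent stacks of samples, one for each pair and phase.

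The event $F\cap\{N_k\le N\}$ is determined by the learner's randomness, the stacks of earlier phases, the other stacks of phase $j$, and the first $N$ samples in the stack of pair $k$ in phase $j$. Only these $N$ samples have different laws under $\mathcal I$ and $\mathcal I_{j-1,k}$. The Hellinger affinity of one sample is
$$\int\psi(z)\psi(z-\alpha)\,dz=1-\tfrac12\|\psi-\psi(\cdot-\alpha)\|_2^2\ge1-\tfrac12\alpha^2\|\psi'\|_2^2=1-6\alpha^2 .$$
Affinities multiply over independent samples, and two laws with affinity $a$ have total variation distance at most $\sqrt{1-a^2}$. The distance between the two laws of the $N$ samples is therefore at most
$$\sqrt{12N\alpha^2}\le\sqrt{12\cdot\frac{8T}{nK}\cdot\frac{Kn}{1600\,T}}<\frac14 .$$
It follows that
$$\mathbb P(F)\le\mathbb P(N_k>N)+\mathbb P_{j-1,k}(F)+\tfrac14\le\tfrac34 .$$

**Conclusion of the proof.** Outside $F$, we have
$$\sum_{t\in\mathcal T_j}[p_t-\theta_j]^+\ge\sum_{t\in\mathcal T_j}(p_t-\theta_j)\ge|\mathcal T_j|\epsilon_j-4R\ge0.$$
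Combining this with (4) and (2) gives
$$\mathbb E\sum_{t\in\mathcal T_j}(p_t-\theta_j)\ge\frac{|\mathcal T_j|\epsilon_j-4R}{4}-R\ge\frac{|\mathcal T_j|\epsilon_j}{8}\ge\frac{|\mathcal T_j|\alpha}{72s}.$$
The noise $\xi_t$ is centered and independent of $\pi_t$. Hence $\mathbb E[g_t^\top q_t]=(s+\mu_j)\,\mathbb E[p_t-\theta_j]$ for $t\in\mathcal T_j$. Since $s+\mu_j\ge2s$, summing over the phases yields
$$\mathbb E[V_T]\ge\frac{T\alpha}{36}=\frac{\sqrt{KTn}}{1440}.$$
Some realization of $\mathcal I$ attains at least this expected violation. The theorem follows from the definition of $n$, since $\lfloor x\rfloor\ge x/2$ for $x\ge1$. ∎

### A.2 Proof of Corollary 2

Let $R=\min\{\sqrt{KT/\rho},K^{2/5}T^{3/5}\}$. The assumptions put $R$ in the range of Theorem 1. Either some instance has $\mathbb E[R_T^+]>R$, or the theorem applies. In the latter case both terms in its minimum are at least $R$. ∎

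### A.3 Proof of Proposition 3

Let $\beta=\sqrt{|A|T}$. Let $\mathcal Q_t$ be the set of points $q$ in the simplex with $g_{\tau,i}^\top q\le1/T$ for all $\tau<t$ and all $i$. This set contains $q^*$. It also contains the image of the simplex under $q\mapsto(1-1/T)q^*+q/T$, so its relative volume is at least $T^{-|A|}$.

Play the mean $q_t$ of the density proportional to $e^{\beta\bar r^\top q}$ on $\mathcal Q_t$. By (F7), $\bar r^\top q_t\ge\mathrm{OPT}-|A|/\beta$, which proves the regret bound.

Let $Z_t=\int_{\mathcal Q_t}e^{\beta\bar r^\top q}\,dq$, with the simplex normalized to volume one. Then $Z_t$ is nonincreasing, $Z_1\le e^\beta$ and $Z_{T+1}\ge T^{-|A|}$. If $g_{t,i}^\top q_t>1/T$ for some $i$, a halfspace containing the mean is removed, and (F6) gives $Z_{t+1}\le(1-1/e)Z_t$. This happens at most $3(\beta+|A|\ln T)$ times. Each such episode costs at most $1$, and every other episode costs at most $1/T$. ∎

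## B Dictionary and Estimation Bounds

We use the following quantities and conventions.

- **Quantity $C_0$.** We set $C_0=C/\kappa=|X|^{3/2}\sqrt{HdL}$. Note that $H\le d$. Constants hidden by $\mathcal O(\cdot)$ are absolute and independent of $\kappa$.
- **Quantity $\mathrm{err}$.** We set $\mathrm{err}_I(\pi)=52|X|^{3/2}\,b_I^\top q^{P,\pi}$ and $\mathrm{err}_t=\mathrm{err}_{[t-1]}(\pi_t)$.
- **Conditional expectation.** $\mathbb E_t$ conditions on the previous episodes and on $r_t,G_t,\pi_t$. Thus $\mathbb E_t\mathbb I_t=q_t$.
- **The good event.** We apply each concentration bound to all intervals (or all starting episodes and sample sizes), all pairs and all constraints. This gives at most $mdT^2$ cases, each failing with probability at most $2e^{-L}$. The analysis of one run uses fewer than $50$ such bounds. They therefore hold simultaneously with probability at least $1-\delta$, and we work on this event.

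**Lemma 8.** *For every interval $I$, we have $P\in\mathcal P_I$ and $|\widehat r_I-\bar r|\le b_I$ entrywise. With stochastic constraints, also $|\widehat g_{I,i}-\bar g_i|\le b_I$.*

*Proof.* Fix a starting episode and a pair. Its next $N$ visits produce i.i.d. rewards and next states, and i.i.d. costs in the stochastic setting. By (F1) and (F3), the errors of the means are at most $2\sqrt{L/N}$, and the transition error is at most $2\sqrt{|X|L/N}$ in $\ell_1$. All errors are also at most $2$. Finally, $2\min\{1,\sqrt{L/N}\}\le12\sqrt{L/(N+L)}$. ∎

**Lemma 9.** *Let $\widehat q\in\Delta(\mathcal P_I)$, $\pi=\pi^{\widehat q}$, $q=q^{P,\pi}$ and $\overline q(x,a)=\max_{P'\in\mathcal P_I}q^{P',\pi}(x,a)$. Each of*
$$\|\widehat q-q\|_1,\qquad\|\overline q-q\|_1,\qquad(\widehat r_I+b_I)^\top\widehat q-\bar r^\top q$$
*is at most $\mathrm{err}_I(\pi)$. With stochastic constraints, so is $\bar g_i^\top q-(\widehat g_{I,i}-b_I)^\top\widehat q$.*

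*Proof.* For $P'\in\mathcal P_I$, replacing $P$ by $P'$ one layer at a time gives
$$q^{P',\pi}(x)-q(x)=\sum_{y,a}q(y,a)\sum_{y'}\big(P'(y'|y,a)-P(y'|y,a)\big)\,\mathbb P^{P',\pi}(\text{reach }x\mid y'),$$
where $y$ ranges over the layers before $x$. The absolute value is at most $2\sqrt{|X|}\,b_I^\top q$. Multiplying by $\pi(a|x)$ and summing bounds both norms by $2|X|^{3/2}b_I^\top q$.

By Lemma 8, each of the remaining two quantities is at most $\|\widehat q-q\|_1+2b_I^\top\widehat q$. Since $b_I\le12$, this is at most $25\|\widehat q-q\|_1+2b_I^\top q\le\mathrm{err}_I(\pi)$. ∎

**Lemma 10.** *For every interval $I$, $\sum_{t\in I}\mathrm{err}_t=\mathcal O(C_0\sqrt{|I|})$.*

*Proof.* At the $j$-th visit to $(x,a)$ within $I$, we have $b_t(x,a)\le12\sqrt{L/j}$. Hence
$$\sum_{t\in I}b_t^\top\mathbb I_t\le24\sqrt L\sum_{x,a}\sqrt{N_I(x,a)}\le24\sqrt{HdL|I|}.$$
By (F1), replacing $\mathbb I_t$ with $q_t$ adds at most $12H\sqrt{2L|I|}$. ∎

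## C Omitted Proofs for the Test

**Lemma 11.** *Fix a call of `Test`, a prefix $J$ of its episodes, and $k\in\{1,2\}$. Every $q\in\Delta(M)$ with $\bar r^\top q\ge u_k$ belongs to all the sets $\mathcal K_t^k$ of the call, and*
$$\max_i\sum_{t\in J}v_{t,i}^k\le\omega_k\sum_{t\in J}\max_ig_{t,i}^\top q+C\sqrt\ell .$$

*Proof.* Membership follows from Lemma 8. If $\ell<dL/H$, the inequality is immediate because $2H\ell\le2\sqrt{HdL\ell}\le C\sqrt\ell$. Assume therefore that $\ell\ge dL/H$, so that $dL\le\sqrt{HdL\ell}$.

Drop the index $k$ and put $w_t=\omega z_t$. On pairs, $w_t=\sigma_t\widehat q_t\le\widehat q_t\le\overline q_t$. All sums over $t$ range over $J$.

*Reduction to losses.* By (F4),
$$\max_i\sum_tv_{t,i}\le\sum_t\lambda_t^\top v_t+2H\sqrt{L\ell}.$$
Since $\sigma_t\in[0,1]$, Lemma 9 gives
$$\mathbb E_t[\lambda_t^\top v_t]=(G_t\lambda_t)^\top(\sigma_tq_t)\le(G_t\lambda_t)^\top w_t+\mathrm{err}_t .$$
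The vectors $w_t$ and $\omega q$ have equal mass, so $(G_t\lambda_t)^\top(w_t-\omega q)=2c_t^\top(w_t-\omega q)$. Using (F1) and Lemma 10, we obtain
$$\max_i\sum_tv_{t,i}\le\omega\sum_t\max_ig_{t,i}^\top q+2\sum_tc_t^\top(w_t-\omega q)+\mathcal O(C_0\sqrt\ell).\tag{5}$$
We decompose the remaining sum as
$$\underbrace{\sum_t(c_t-\widehat c_t)^\top w_t}_{(\mathrm a)}+\underbrace{\omega\sum_t(\widehat c_t-c_t)^\top q}_{(\mathrm b)}+\underbrace{\sum_t\widehat c_t^{\,\top}(w_t-\omega q)}_{(\mathrm c)}.$$

*Bound on* (a). We have $\widehat c_t^{\,\top}w_t\in[0,H]$ and
$$\mathbb E_t\big[(c_t-\widehat c_t)^\top w_t\big]=\sum_{x,a}c_tw_t\,\frac{\overline q_t+\eta-q_t}{\overline q_t+\eta}\le\mathrm{err}_t+\eta d .$$
By (F1) and Lemma 10, (a) is at most $\mathcal O(C_0\sqrt\ell)$.

*Bound on* (b). We use the argument of Neu (2015). Fix a pair and let $\widetilde c_t=c_t\mathbb I_t/(q_t+\eta)$. On the good event, $\widehat c_t\le\widetilde c_t$. If $q_t>0$, put $Y=\eta c_t\mathbb I_t/q_t$. Then $\eta\widetilde c_t\le Y/(1+Y)\le\ln(1+Y)$, and so
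$$\mathbb E_te^{\eta\widetilde c_t}\le1+\eta c_t\le e^{\eta c_t}.$$
This is also true when $q_t=0$. Since $\eta$ is fixed when the call starts, Markov's inequality for the resulting supermartingale gives
$$\sum_t\widehat c_t(x,a)\le\sum_tc_t(x,a)+L/\eta\qquad\text{for all }(x,a).\tag{6}$$
Thus (b) is at most $HL/\eta=\sqrt{HdL\ell}$.

*Bound on* (c). Let $y_t$ be the value of $y$ used in Line 2. By (F5) and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$D(q\|y_{t+1})-D(q\|y_t)\le D(q\|y_{t+1})-D(q\|z_t)\le\eta\,\widehat c_t^{\,\top}(q-z_t)+\frac{\eta^2}2\sum_{x,a}z_t\widehat c_t^{\,2}.$$
The initial divergence is at most $H\ln(|X|^2|A|)\le HL$, so by induction all these divergences are finite. Sum over $t$, multiply by $\omega/\eta$, and use $w_t\widehat c_t\le1$ and (6). This gives
$$(\mathrm c)\le\frac{HL}\eta+\frac\eta2\sum_t\sum_{x,a}\widehat c_t\le\frac{HL}{\eta}+\frac{\eta d\ell+dL}2\le2\sqrt{HdL\ell}.$$

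Substituting the three bounds into (5) proves the claim for large enough $\kappa$. None of the concentration events depends on $q$, so $q$ may be chosen in hindsight. ∎

**Proof of Lemma 4.** If $\mathrm{OPT}\ge u$, apply Lemma 11 with $k=1$ and $q=q^*$. The set $\mathcal K_t^1$ is never empty and $\max_iS_i^1\le C\sqrt\ell$ throughout, so the test does not fail. This proves part 1.

In any call, the stopping rule gives $S_i^1\le C\sqrt\ell+H\le2C\sqrt\ell$. Lemma 11 with $k=2$ and $q=q^\circ$ gives $S_i^2\le C\sqrt\ell-\rho\varepsilon|J|$. Adding the two bounds proves part 2.

Finally, $(\widehat r_t+b_t)^\top\widehat q_t\ge(1-\varepsilon)u\ge u-\varepsilon H$. Part 3 and the bound on $\sum_t\mathrm{err}_t$ follow from Lemmas 9 and 10. ∎

## D Analysis with Adversarial Constraints

### D.1 Proof of Theorem 5

**The search invariant.** The call `Visit`$(j,u)$ returns only if $\mathrm{OPT}<u$. Indeed, it returns only after a failed test at level $u$, either its own or that of a descendant. In particular, the root never returns.

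It follows by induction that every visited node satisfies
$$\mathrm{OPT}\le u+\gamma_j.\tag{7}$$
This holds at the root. An upper child has the same upper endpoint as its parent. A lower child is visited only after its sibling has returned, which certifies (7) for it.

**Bound on the regret.** By part 3 of Lemma 4, an episode at node $(j,u)$ contributes at most $[\mathrm{OPT}-u+\gamma_j]^++\mathrm{err}_t$ to $R_T^+$. By (7), the first term is nonzero only if $u\in[\mathrm{OPT}-\gamma_j,\mathrm{OPT}+\gamma_j)$.

The levels at depth $j$ are distinct multiples of $\gamma_j$. At most two of them lie in this interval, and they contribute at most $2\gamma_j$ and $\gamma_j$ per episode. Each node is tested once, so depth $j$ contributes at most $3\gamma_j\ell_j=3HB$.

A node of depth $j\ge1$ is visited only if $\ell_{j-1}\le T$. Hence there are at most $\log_2T+2$ depths. Adding $\sum_t\mathrm{err}_t\le C\sqrt T$ proves the regret bound.

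**Bound on the violation.** Let $n_j$ be the number of tests of depth $j$ that have passed by episode $\tau$. There are $2^j=\ell_j/B$ nodes at this depth, and each passed test takes $\ell_j$ episodes. Thus
$$n_j\le\min\{\ell_j/B,\ T/\ell_j\}.$$
By part 2 of Lemma 4, a test of depth $j$ costs at most $3C\sqrt{\ell_j}$, even if it fails or is interrupted. If it passes, the bound improves by $\rho2^{-j}\ell_j=\rho B$.

Charge the term $3C\sqrt{\ell_j}$ of each non-root node to its parent, whose test has passed. A parent of depth $j$ receives at most $6C\sqrt{2\ell_j}\le9C\sqrt{\ell_j}$. Therefore
$$\widehat V_\tau\le3C\sqrt T+\sum_jn_j\big(9C\sqrt{\ell_j}-\rho B\big).\tag{8}$$
Moreover, $V_\tau\le\widehat V_\tau+C\sqrt T$ by (F1). We bound the sum in (8) in three ways.

First, drop the negative terms and split at $\ell_j=\sqrt{BT}$. Summing two geometric series gives
$$9C\sum_{\ell_j\le\sqrt{BT}}\frac{\ell_j^{3/2}}B+9C\sum_{\ell_j>\sqrt{BT}}\frac T{\sqrt{\ell_j}}\le9C\,(1.55+3.42)\,\frac{T^{3/4}}{B^{1/4}}\le\frac{45\,C\,T^{3/4}}{B^{1/4}} .$$

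Second, keep only the positive terms, which have $\sqrt{\ell_j}>\rho B/(9C)$. Their sum is at most
$$9C\sum_{\sqrt{\ell_j}>\rho B/(9C)}\frac T{\sqrt{\ell_j}}\le3.42\cdot\frac{81\,C^2T}{\rho B}\le\frac{280\,C^2T}{\rho B}.$$

Third, suppose that $\rho B\ge13C\sqrt T$ and $\tau=T$. Every passed test has $\ell_j\le T$ and contributes at most $-4C\sqrt T$. The root test passes, so $\widehat V_T\le-C\sqrt T$ and $V_T\le0$. ∎

### D.2 Proof of Corollary 6

Let $\Psi$ be the minimum in the statement. If $C>H\sqrt T$, then $\Psi\ge HT$ and there is nothing to prove. Otherwise, $H\le C\sqrt T\le\Psi$.

There are at most $\log_2T+2$ runs. Conditionally on the past, the proof of Theorem 5 applies to each of them with the same $q^*$ and $q^\circ$, because Lemma 11 is uniform in $q$. An abandoned run therefore satisfies
$$HB<4C\sqrt T+\min\big\{45CT^{3/4}B^{-1/4},\ 280C^2T/(\rho B)\big\}.$$
Solving for $B$ gives $HB=\mathcal O(\Psi)$. Since the budgets double, their sum over all runs is $\mathcal O(\Psi/H)$.

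A run with budget $B$ has violation at most $HB+H+C\sqrt T$ and strong regret at most $3HB(\log_2T+2)+C\sqrt T$. Summing over the runs concludes the proof. ∎

## E Analysis of the Replay Stage

In this section, all episodes belong to the replay stage, whose last epoch may be incomplete. Let $\mathcal D_n$ be the list at the start of epoch $n$, and define the vectors
$$\nu_n=\sum_{\pi\in\mathcal D_n}q^{P,\pi},\qquad W_n=\nu_n+2L .$$

Fix a pair. Let $p_t$ be its probability of being visited given the previous episodes and $G_t$, before $\pi_t$ is drawn. With this conditioning, $\mathbb E e^{\mathbb I_t}\le e^{2p_t}$ and $\mathbb E e^{-\mathbb I_t}\le e^{-p_t/2}$. Markov's inequality therefore gives, for every interval $I$,
$$N_I\le2\sum_{t\in I}p_t+L,\qquad\sum_{t\in I}p_t\le2N_I+2L.\tag{9}$$
During a completed replay $I_n$, the probability $p_t$ is constant and sums to $\nu_n$. Hence
$$W_n\le4(N_{I_n}+L),\qquad b_{I_n}\le24\sqrt{L/W_n}.\tag{10}$$

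**Lemma 12.** *In both settings, $\mathrm{OPT}-\bar r^\top q^{P,\pi^{(n)}}\le\mathrm{err}_{I_n}(\pi^{(n)})$. With stochastic constraints, also $\bar g_i^\top q^{P,\pi^{(n)}}\le\mathrm{err}_{I_n}(\pi^{(n)})$ for all $i$.*

*Proof.* By Lemmas 8 and 9, it suffices to show that $q^*$ is feasible for the planning program. With stochastic constraints, this follows from Lemma 8.

With adversarial constraints, the claim is trivial for $n=1$, since $b_{I_1}=12$. For $n\ge2$, fix a constraint and let $\widetilde g$ be the average of $g_t$ over *all* episodes of $I_n$. Then $\widetilde g^\top q^*\le0$, so it suffices to prove $|\widehat g_{I_n}-\widetilde g|\le b_{I_n}$.

Fix a pair and write $N=N_{I_n}$. If $N<L$, then $b_{I_n}>2$ and we are done. Otherwise, since $p_t$ equals a constant $p$ on $I_n$,
$$N(\widehat g_{I_n}-\widetilde g)=\sum_{t\in I_n}(\mathbb I_t-p)g_t-\widetilde g\sum_{t\in I_n}(\mathbb I_t-p).$$
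Both sums are martingales with total conditional variance at most $\nu_n$, which is determined before the replay starts. By (F2) and (9), each is at most $\sqrt{2\nu_nL}+L\le3\sqrt{L(N+L)}$ in absolute value. Dividing by $N\ge(N+L)/2$ proves the claim. ∎

If $\pi_t$ is a copy of $\pi^{(n)}$, define $\phi_t=\min\{H,\mathrm{err}_{I_n}(\pi^{(n)})\}$.

**Lemma 13.** *It holds that $\sum_t\phi_t\le C'\sqrt T/2$.*

*Proof.* We first bound the number $E$ of epochs. In probe $n$, each pair is visited at most $N_{I_n}+2L$ times, and its probabilities $p_t$ sum to $W_{n+1}-W_n$. Applying (9) to the probe and then to the replay gives
$$W_{n+1}-W_n\le2N_{I_n}+6L\le4W_n .\tag{11}$$
For the pair that ends a probe, (9) and (10) give
$$W_{n+1}-W_n\ge(N_{I_n}+L)/2\ge W_n/8 .$$
Every coordinate of $W_n$ is nondecreasing and lies in $[2L,T+2L]$. Hence $E=\mathcal O(dL)$.

Next, let $\Phi_n$ be the sum of $\phi_t$ over the probes before epoch $n$. Equivalently, it is the sum of these errors over the list $\mathcal D_n$. By (10),
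$$\Phi_n\le\mathcal O\big(|X|^{3/2}\sqrt L\big)\sum_{x,a}\sum_{n'<n}\frac{W_{n'+1}-W_{n'}}{\sqrt{W_{n'}}}.$$
By (11), each fraction is at most $(1+\sqrt5)(\sqrt{W_{n'+1}}-\sqrt{W_{n'}})$. The inner sum is thus at most $4\sqrt{\nu_n(x,a)}$. The vector $\nu_n$ has mass $H|\mathcal D_n|$, so Cauchy–Schwarz gives
$$\Phi_n=\mathcal O\big(C_0\sqrt{|\mathcal D_n|}\big).$$

All probes together contribute $\Phi_{E+1}=\mathcal O(C_0\sqrt T)$. In replay $n$, the conditional means of $\phi_t$ before each draw sum to at most $\Phi_n$. Every replay except possibly the last is complete, so $\sum_{n\le E}|\mathcal D_n|\le2T$. Consequently,
$$\sum_{n\le E}\Phi_n=\mathcal O\big(C_0\sqrt{ET}\big)=\mathcal O\big(C_0\sqrt{dLT}\big).$$
By (F1), passing from conditional means to $\phi_t$ adds at most $H\sqrt{2TL}$. The claim follows for large enough $\kappa$. ∎

**Proof of Theorem 7.** By Lemmas 12 and 13, the replay stage has strong regret at most $C'\sqrt T/2$ in both settings.

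With stochastic constraints, the same bound holds for its strong violation. Given the previous episodes and $\pi_t$, both $g_{t,i}^\top\mathbb I_t$ and $g_{t,i}^\top q_t$ have mean $\bar g_i^\top q_t$. By (F1), both $\widehat V_t$ and $V_t$ are at most $C'\sqrt T/2+H\sqrt{2TL}\le C'\sqrt T$ throughout the stage. Thus the switch never occurs, which proves the first claim.

With adversarial constraints, the stopping rule and (F1) bound the violation of the replay stage by $C'\sqrt T+H+H\sqrt{2TL}\le2C'\sqrt T$. Conditionally on the past, Section D applies to the remaining episodes. Adding the bounds for the two stages proves the second claim. ∎

## F Auxiliary Lemmas from Existing Works

**(F1) Azuma–Hoeffding** (see Cesa-Bianchi and Lugosi, 2006). Consider $n$ adapted random variables with values in $[-Z,Z]$. With probability at least $1-2e^{-L}$, their sum differs from the sum of their conditional means by at most $Z\sqrt{2nL}$.

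**(F2) Freedman (1975).** Consider martingale differences bounded by $1$ in absolute value, whose conditional variances sum to at most a constant $\nu$. With probability at least $1-2e^{-L}$, their sum has absolute value at most $\sqrt{2\nu L}+L$.

**(F3) Weissman et al. (2003).** The empirical law of $N$ i.i.d. samples on $S$ points has $\ell_1$ error at least $\epsilon$ with probability at most $2^Se^{-N\epsilon^2/2}$.

**(F4) Exponential weights** (Cesa-Bianchi and Lugosi, 2006). If $v_t\in[-H,H]^m$ and $\lambda_t\propto\exp(\zeta\sum_{\tau<t}v_\tau)$, then
$$\max_i\sum_{t\le n}v_{t,i}-\sum_{t\le n}\lambda_t^\top v_t\le\frac{\ln m}\zeta+\frac{\zeta H^2n}2 .$$

**(F5) Csiszár (1975).** Let $\mathcal K$ be a compact convex set of nonnegative vectors of equal mass, and let $z$ minimize $D(\cdot\|y)$ on $\mathcal K$. Then $D(q\|z)\le D(q\|y)$ for every $q\in\mathcal K$.

**(F6) Lovász and Vempala (2007).** Under a log-concave density, every closed halfspace containing the mean has probability at least $1/e$.

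**(F7) Kalai and Vempala (2006).** Let $f$ be linear and $\beta>0$. Under the density proportional to $e^{\beta f}$ on an $n$-dimensional convex body, the mean of $f$ is at least $\max f-n/\beta$.
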